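\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\oX}{\overline{X}}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\title{A Short Proof for Personalized Gaussian Estimation:\\ Clipping, Communication, and Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
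In personalized estimation, each client combines its own sample mean with an average of messages from the whole population. Ozkara, Girgis, Data, and Diggavi bounded the mean squared error of this scheme in a Gaussian model when the messages are quantized or locally private. We give a short, self-contained proof of their theorem. It rests on one observation: clipping $m$ samples to an interval containing their expectation cannot increase the mean squared error of their average, provided each sample is clipped with probability at most $1/m$. One second-moment calculation then covers unbiased and clipped messages together, and randomized rounding supplies both the quantizer and the private mechanism. The constants are unchanged. The failure probability in the original statement disappears, and the privacy guarantee becomes pure.
\end{abstract}

\section{Introduction}\label{sec:intro}

How much can a client learn about its own parameter from other clients who reveal only a few bits, or only a private view, of their data? Ozkara, Girgis, Data, and Diggavi~\cite{OGDD22} study this question in an empirical Bayes model of federated learning. Their main estimation result, \cite[Theorem~2]{OGDD22}, is the subject of this paper. It bounds the mean squared error (MSE) of a shrinkage estimator in a Gaussian model for any unbiased messages, and it asserts that the same bound can be reached under communication and privacy constraints. Their Theorem~1 is the unconstrained case. Their results on other population models and on learning algorithms are separate, and we do not treat them.

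The obstacle in this theorem is that Gaussian data are unbounded. A client clips its sample mean before quantizing or privatizing it, and a clipped message is biased. The argument in~\cite{OGDD22} first computes the MSE for exact messages, by conditioning on all local parameters and summing over pairs of clients. It repeats the calculation for noisy unbiased messages. It then uses two concentration bounds and a union bound to condition on the event that no client is clipped. Finally, it analyzes a quantizer and invokes the privacy theorem for the Gaussian mechanism.

We let the clipping happen. It introduces a bias but also removes variance, and the Cauchy--Schwarz inequality shows that the variance removed pays for the bias. So there is no exceptional event to control.

\paragraph{Contributions.} The complete proof is in Section~\ref{sec:proofs}.
\begin{itemize}[leftmargin=*,nosep]
\item One calculation, based on the clipping inequality of Lemma~\ref{lem:clip}, handles exact, unbiased, and clipped messages. It uses no union bound and no conditioning on a good event.
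\item One mechanism, randomized rounding, handles both constraints. Its privacy is read off from two probabilities, so no privacy theorem is needed.
\item The conclusion is stronger. The MSE bound holds unconditionally, rather than with probability $1-2/(mn)$, and the private messages satisfy pure differential privacy. The proof also avoids a gap in the original argument (Remark~\ref{rem:prob}).
\end{itemize}

\paragraph{Related Work.} The only earlier argument we know for the constrained theorem is that of its authors. A later version of their paper is~\cite{OGDD23}; our numbering and comparisons refer to~\cite{OGDD22}. Our ingredients come from three lines of work.

\paragraph{Shrinkage estimation:} With exact messages, the estimator and its risk are classical in Bayesian linear models~\cite{LS72} and in credibility theory~\cite{BG05}. Splitting the error orthogonally at the posterior mean, as we do, is the standard device there. Liu, Hu, Wu, and Smith~\cite[Section~6]{LHWS22} find the optimal interpolation between local and global means in a similar model, with sample-level privacy and with noise in the local estimate as well.

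\paragraph{Clipped means:} That clipping can lower the MSE of a sample mean goes back to Searls~\cite{Searls66}. Rivest and Hurtubise~\cite{RH95} found that, for most skewed populations, the best cutoff changes about one observation on average. Lemma~\ref{lem:clip} is an elementary inequality at that same threshold. We have not seen it stated in this form, although bounding a truncation bias by Cauchy--Schwarz is routine. For input truncation in private mean estimation, see~\cite[Section~6.1]{BS19}.

\paragraph{Mechanisms:} None of our mechanisms is new. {\sf (i)} The quantizer is the one in~\cite{OGDD22}; see also~\cite{AGLTV17}. {\sf (ii)} Rounding to two points is the one-bit private mechanism of~\cite{DJW18,DKY17}, which~\cite{OGDD22} uses for Bernoulli data. {\sf (iii)} Reporting one random coordinate of a vector is taken from~\cite{NXYHSS16}.

\paragraph{Paper Organization.} Section~\ref{sec:estimation} gives the model and the theorem, and Section~\ref{sec:proofs} proves it. Appendix~\ref{app:dp} recalls the privacy definitions. Appendix~\ref{app:dim}, which the proof does not use, explains why the constraints must depend on the dimension.

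\section{Personalized Estimation}\label{sec:estimation}

\subsection{Gaussian Model}

There are $m\ge2$ clients, with independent parameters $\btheta_1,\ldots,\btheta_m\sim\calN(\bmu,\sigma_\theta^2\mathbb{I}_d)$. Given the parameters, client $i$ draws $n$ independent samples from $\calN(\btheta_i,\sigma_x^2\mathbb{I}_d)$, independently of the other clients, and computes their average $\oX_i$. The values $\sigma_\theta\ge0$ and $\sigma_x>0$ are known, while $\bmu\in\R^d$ is fixed and unknown.

Each client applies a randomized mechanism $q$ to its average, using its own independent randomness. The server broadcasts the mean $\hmu_q$ of the messages, and client $i$ outputs $\htheta_i$, where
\begin{equation}\label{eq:estimator}
\hmu_q=\frac1m\sum_{l=1}^m q(\oX_l),\qquad \htheta_i=a\oX_i+(1-a)\hmu_q .
\end{equation}
The MSE is averaged over the parameters, the samples, and the mechanisms. Logarithms are natural, and LDP stands for local differential privacy.

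\subsection{Privacy and Communication Constraints}

\begin{theorem}[{\cite[Theorem 2]{OGDD22}}, without the failure probability]\label{thm:main}
If $\E[q(\bx)]=\bx$ and $\E\|q(\bx)-\bx\|^2\le d\sigma_q^2$ for every $\bx\in\R^d$, then
\begin{equation}\label{eq:mse}
\E\|\htheta_i-\btheta_i\|^2\le\frac{d\sigma_x^2}{n}\Big(a+\frac{1-a}{m}\Big)
\qquad\text{for}\qquad
a=\frac{\sigma_\theta^2+\sigma_q^2/(m-1)}{\sigma_\theta^2+\sigma_q^2/(m-1)+\sigma_x^2/n}.
\end{equation}
Now let $r\ge0$ and $b=r+\big(\sigma_\theta+\sigma_x/\sqrt n\big)\sqrt{\log(m^2n)}$. The following hold uniformly over $\bmu\in[-r,r]^d$.
\begin{enumerate}
\item \emph{Communication:} For each integer $k\ge1$, a mechanism that sends $k$ bits per coordinate achieves~\eqref{eq:mse} with $\sigma_q=b/(2^k-1)$.
\item \emph{Privacy:} For each $\epsilon_0\in(0,1)$ and $\delta\in(0,1]$, let $B=\frac{b}{\epsilon_0}\sqrt{8\log(2/\delta)}$. A mechanism that is user-level $\epsilon_0$-LDP in each coordinate achieves~\eqref{eq:mse} with $\sigma_q=B$. A mechanism whose entire output is user-level $\epsilon_0$-LDP achieves~\eqref{eq:mse} with $\sigma_q=\sqrt d\,B$.
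\end{enumerate}
\end{theorem}

An $\epsilon_0$-LDP mechanism is in particular $(\epsilon_0,\delta)$-LDP, which is what~\cite{OGDD22} requires. For $\delta>1$ that requirement is empty, and the identity mechanism suffices.

\begin{remark}[Dimension]
In~\cite{OGDD22}, Parts 1 and 2 assume $\bmu\in[-r,r]$ and are argued with scalar mechanisms, to be applied coordinate by coordinate. Theorem~\ref{thm:main} contains those statements with the same constants, and adds a guarantee for the whole vector. If one instead demanded $k$ bits in total, or privacy of the whole vector with $\sigma_q=B$, the statements would be false for large $d$ (Appendix~\ref{app:dim}).
\end{remark}

\begin{remark}[The failure probability]\label{rem:prob}
Parts 1 and 2 are stated in~\cite{OGDD22} with probability at least $1-2/(mn)$, which refers to the event that all $\oX_l$ lie in $[-b,b]$. Our bound holds on the whole probability space, so it implies that statement. The event itself need not be so likely, because the Gaussian tail bound used there lacks a factor $1/2$ in the exponent. For example, take $d=n=1$, $m=100$, $\sigma_\theta=0$, and $\bmu=r$. Each $\oX_l$ exceeds $b$ with probability more than $0.001$, so the event fails with probability more than $0.09$, whereas $2/(mn)=0.02$. Conditioning on the event also changes the moments of the data. Neither issue arises below.
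\end{remark}

\section{Proofs and Additional Details}\label{sec:proofs}

\subsection{Clipping}

\begin{lemma}\label{lem:clip}
Let $Y,Y_1,\ldots,Y_m$ be i.i.d.\ real random variables with mean $\mu$ and variance $v$. Let $\Pi$ be the nearest-point map onto a closed interval $I\ni\mu$ with $\Pr[Y\notin I]\le1/m$. Then
\[
\E\Big(\frac1m\sum_{l=1}^m\Pi Y_l-\mu\Big)^2\le\frac vm .
\]
\end{lemma}

\begin{proof}
Put $D=Y-\Pi Y$. Since $\Pi Y$ lies between $\mu$ and $Y$, we have $(\Pi Y-\mu)^2+D^2\le(Y-\mu)^2$. By Cauchy--Schwarz, $(\E D)^2\le\Pr[D\ne0]\,\E D^2\le\E D^2/m$. So the left side, written as variance plus squared bias, is
\[
\frac{\operatorname{Var}(\Pi Y)}{m}+(\E D)^2\le\frac{\E(\Pi Y-\mu)^2+\E D^2}{m}\le\frac vm.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Equation~\eqref{eq:mse}}\label{sec:core}

Write $s=\sigma_x^2/n$ and $v=\sigma_\theta^2+s$, so that the vectors $Z_l=\oX_l-\bmu$ are i.i.d.\ $\calN(0,v\mathbb{I}_d)$. The first assertion of the theorem is the case $I=\R$ of the next proposition.

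\begin{proposition}\label{prop:core}
Let $I$ be a closed interval that contains every coordinate of $\bmu$, and suppose that each coordinate of $\oX_1$ lies outside $I$ with probability at most $1/m$. Let $\Pi$ clip every coordinate to $I$. If $\E[q(\bx)]=\Pi\bx$ and $\E\|q(\bx)-\Pi\bx\|^2\le d\sigma_q^2$ for all $\bx$, then~\eqref{eq:mse} holds.
\end{proposition}

\begin{proof}
Let $W=\hmu_q-\bmu$. Given the data, the errors $q(\oX_l)-\Pi\oX_l$ are independent and centered. Hence
\begin{equation}\label{eq:moments}
\E\|W\|^2\le\frac{d(v+\sigma_q^2)}{m},\qquad
\E\langle Z_i,W\rangle=\frac1m\,\E\langle Z_i,\Pi\oX_i-\bmu\rangle\le\frac{dv}{m}.
\end{equation}
The first bound uses Lemma~\ref{lem:clip} in each coordinate. The second holds because $Z_i$ is centered and independent of the other clients, and $\|\Pi\oX_i-\bmu\|\le\|Z_i\|$.

The centered Gaussian vector $G=\oX_i-\btheta_i-\frac sv Z_i$ has covariance $(s-s^2/v)\mathbb{I}_d$. It is jointly Gaussian with $Z_1,\ldots,Z_m$ and uncorrelated with them, so it is independent of $(Z_i,W)$. Put $\rho=\sigma_q^2/(m-1)$ and $\gamma=1-a$. The choice of $a$ says that $\gamma(v+\rho)=s$, or equivalently $\frac sv-\gamma=\frac{\gamma\rho}{v}$. Therefore
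\[
\htheta_i-\btheta_i=(\oX_i-\btheta_i)-\gamma Z_i+\gamma W=G+\gamma\Big(\frac\rho v Z_i+W\Big).
\]
Taking squared norms and using~\eqref{eq:moments},
\begin{align*}
\frac1d\,\E\|\htheta_i-\btheta_i\|^2
&\le s-\frac{s^2}{v}+\gamma^2\Big(\frac{\rho^2}{v}+\frac{2\rho}{m}+\frac{v+(m-1)\rho}{m}\Big)\\
&=s-\frac{s^2}{v}+\gamma(v+\rho)\Big(\frac{\gamma\rho}{v}+\frac\gamma m\Big)
=s\Big(1-\gamma+\frac\gamma m\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Parts 1 and 2}

Take $I=[-b,b]$. A standard normal variable $\xi$ satisfies $\Pr[|\xi|>t]\le e^{-t^2/2}$ for $t\ge0$, as one sees by integrating $e^{-(t+u)^2/2}\le e^{-t^2/2}e^{-u^2/2}$ over $u\ge0$. Since $b-r\ge\sqrt{2v\log m}$, each coordinate of $\oX_1$ leaves $I$ with probability at most $1/m$. By Proposition~\ref{prop:core}, it remains to find mechanisms with mean $\Pi\bx$ and the stated variance.

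We use randomized rounding. Given a grid of spacing $h$ and a number $y$ between adjacent grid points $y_-$ and $y_+$, output $y_+$ with probability $(y-y_-)/h$, and $y_-$ otherwise. The output has mean $y$ and variance $(y-y_-)(y_+-y)\le h^2/4$.

\begin{proof}[Proof of Part 1]
Round each coordinate of $\Pi\bx$ to the grid of $2^k$ equally spaced points from $-b$ to $b$. This takes $k$ bits per coordinate, and $h/2=b/(2^k-1)$.
\end{proof}

\begin{proof}[Proof of Part 2]
Since $8\log2>(7/3)^2$, we have $b/B\le3\epsilon_0/7<1$. Round each coordinate of $\Pi\bx$ to the grid $\{-B,B\}$, for which $h/2=B$. Whatever the input, each of the two outputs has probability between $\frac{B-b}{2B}$ and $\frac{B+b}{2B}$. The function $f(u)=\log\frac{1+u}{1-u}$ is increasing and convex on $[0,1)$ with $f(0)=0$. So the log-likelihood ratio between any two inputs is at most
\[
f(b/B)\le\epsilon_0f(3/7)=\epsilon_0\log(5/2)<\epsilon_0 .
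\]
Thus each coordinate is $\epsilon_0$-LDP, with $\sigma_q=B$.

For privacy of the whole vector, keep one uniformly chosen coordinate of the rounded vector, multiply it by $d$, and set the others to zero. Every output probability is $1/d$ times one of those above, so the ratio bound is unchanged. The output has mean $\Pi\bx$ and squared norm $d^2B^2$, so we may take $\sigma_q^2=dB^2$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Additional Details}

\begin{remark}[Sharpness]
If $q$ is unbiased and its mean squared error is exactly $d\sigma_q^2$ at every input, every step in Section~\ref{sec:core} is an equality. So~\eqref{eq:mse} cannot be improved under its hypotheses. In Parts 1 and 2, the proof allows $b$ to be lowered to $r+\sqrt{2v\log m}$.
\end{remark}

\begin{remark}[Exact messages]
Taking $q(\bx)=\bx$ gives the MSE bound of~\cite[Theorem~1]{OGDD22}, with $a=\sigma_\theta^2/v$. That theorem also identifies~\eqref{eq:estimator} as the maximizer of the joint likelihood. This follows by completing the square. Up to an additive constant, twice the negative log-likelihood is
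\[
\sum_{l=1}^m\Big(\frac{\|\oX_l-\btheta_l\|^2}{s}+\frac{\|\btheta_l-\bmu\|^2}{\sigma_\theta^2}\Big)
=\sum_{l=1}^m\frac{\|\oX_l-\bmu\|^2}{v}+\frac{v}{s\sigma_\theta^2}\sum_{l=1}^m\|\btheta_l-a\oX_l-(1-a)\bmu\|^2 .
\]
The first sum on the right is minimized at $\bmu=\frac1m\sum_l\oX_l$, and~\eqref{eq:estimator} makes the second vanish. If $\sigma_\theta=0$, the model forces $\btheta_l=\bmu$ and only the first sum is present.
\end{remark}

\appendix

\section{Background on Differential Privacy}\label{app:dp}

Two distributions $P$ and $Q$ are \emph{$(\epsilon,\delta)$-close} if $P(S)\le e^{\epsilon}Q(S)+\delta$ and $Q(S)\le e^{\epsilon}P(S)+\delta$ for every event $S$.

\begin{definition}[User-level LDP]
A client's message is user-level $(\epsilon_0,\delta)$-LDP if its distributions under any two local datasets are $(\epsilon_0,\delta)$-close. When $\delta=0$, it is called $\epsilon_0$-LDP, or purely private.
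\end{definition}

Our likelihood ratio bound holds for any two values of $\oX_i$, so it gives privacy at the user level. The next fact is needed only in Appendix~\ref{app:dim}.

\begin{lemma}[Basic composition, {\cite[Theorem 3.16]{DR14}}]\label{lem:comp}
If $P$ and $Q$ are $(\epsilon,\delta)$-close, then $P^{\otimes m}$ and $Q^{\otimes m}$ are $(m\epsilon,m\delta)$-close.
\end{lemma}

\section{Personalized Estimation -- Dependence on the Dimension}\label{app:dim}

We show that Parts 1 and 2 cannot hold for whole vectors with the scalar constants.

\begin{proposition}
Let $\sigma_\theta=0$ and $\sigma_x=n=r=1$. Fix $k\ge1$ and $\epsilon_0\in(0,1)$. There are $m$ and $d$ such that, with $\delta=1/(4m)$, neither of the following achieves~\eqref{eq:mse} for all $\bmu\in[-1,1]^d$:
\begin{enumerate}[nosep]
\item a mechanism that sends $k$ bits in total, with $\sigma_q=b/(2^k-1)$;
\item a mechanism whose entire output is $(\epsilon_0,\delta)$-LDP, with $\sigma_q=B$.
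\end{enumerate}
This remains true if~\eqref{eq:mse} is required only conditionally on an event of probability at least $1-2/m$.
\end{proposition}

\begin{proof}
In both cases $\sigma_q^2=O(\log^2m)$, so $a\to0$ as $m\to\infty$, independently of $d$. Here $\btheta_i=\bmu$, and
\[
(1-a)(\hmu_q-\bmu)=(\htheta_i-\btheta_i)-aZ_i,\qquad \E\|Z_i\|^2=d .
\]
By Markov's inequality, we can therefore fix $m$, independently of $d$ and $q$, so that either version of~\eqref{eq:mse} implies $\|\hmu_q-\bmu\|\le\sqrt d/2$ with probability at least $1/2$.

Let $d$ be a power of two, and let $\bmu_1,\ldots,\bmu_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Their pairwise distances are $\sqrt{2d}$, so the closed balls $S_j$ of radius $\sqrt d/2$ around them are disjoint. Let $P_j$ be the law of $\hmu_q$ when $\bmu=\bmu_j$. A mechanism achieving~\eqref{eq:mse} has $P_j(S_j)\ge1/2$ for all $j$.

In the first case, $\hmu_q$ takes at most $2^{km}$ values, so $d\le2^{km}$. In the second case, averaging the privacy inequality over the inputs shows that the laws of one message under $\bmu_j$ and $\bmu_1$ are $(\epsilon_0,\delta)$-close. Lemma~\ref{lem:comp} then gives $1/2\le e^{m\epsilon_0}P_1(S_j)+1/4$, and summing over $j$ gives $d\le4e^{m\epsilon_0}$. Both conclusions fail for large $d$.
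\end{proof}

\end{document}
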